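\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spann}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The sharp threshold for subspace embedding\\ with random Khatri--Rao products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized algorithms for problems with tensor structure often use Khatri--Rao products of Gaussian matrices as sketches. The number of columns that such a product needs to embed a $k$-dimensional subspace, with distortion $\eps$ and failure probability $\delta$, is known to be linear in $k$ up to logarithmic factors. In this work, we determine this number up to a factor $1+o(1)$ for any fixed number of factors, one of which has at least $k$ rows. The result holds for all $\eps$ when $\log(1/\delta)=o(k)$, and for fixed $\eps$ whenever $k/\delta\to\infty$. It exhibits a phase transition. For two factors and $\log(1/\delta)=o(k)$, the threshold is $12k/\eps^2$ if $\eps\log(k/\delta)\le3$, and $4k\log^2(k/\delta)/(2\eps\log(k/\delta)-3)$ otherwise. We identify an asymptotically worst subspace and derive non-asymptotic bounds with explicit constants. These include a bound on the smallest singular value with the best possible leading constant, which we apply to a contour integral eigensolver.
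\end{abstract}

\section{Introduction}\label{sec:intro}

Many algorithms in randomized numerical linear algebra begin by compressing their input with a random matrix $\Omega\in\R^{n\times\ell}$, $\ell\ll n$. Their analysis usually requires that $\Omega$ nearly preserves lengths on an unknown subspace. One says that $\Omega$ has the $(\eps,\delta,k)$-\emph{oblivious subspace embedding} (OSE) property if
\begin{equation}\label{eq:ose}
 \PP{\|(\Omega^\top U)^\top(\Omega^\top U)-I\|_2>\eps}<\delta
\end{equation}
for every fixed $U\in\R^{n\times k}$ with orthonormal columns. For a scaled Gaussian matrix, the required $\ell$ is known precisely. The extreme singular values of $\Omega^\top U$ are close to $1\pm\sqrt{k/\ell}$, so that \eqref{eq:ose} sets in at $\ell\approx4k/\eps^2$ for large $k$, small $\eps$ and fixed $\delta$.

\paragraph{Random Khatri--Rao matrices.}
For data with Kronecker structure, it is much cheaper to apply
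\begin{equation}\label{eq:omega}
 \Omega=\ell^{-1/2}\,\Omega_1\odot\cdots\odot\Omega_d\in\R^{n\times\ell},\qquad n=n_1\cdots n_d,\quad d\ge2.
\end{equation}
Here $\odot$ is the columnwise Kronecker product and the $\Omega_i\in\R^{n_i\times\ell}$ are independent standard Gaussian matrices. For $d=2$, Bujanovi\'c, Grubi\v si\'c, Kressner and Lam \cite[Theorem 5]{BGKL} proved \eqref{eq:ose} for
\begin{equation}\label{eq:bgkl}
 \ell\ge(2000e^4)^2\big(k^{3/2}\eps^{-2}+k\log(1/\delta)\eps^{-2}+k^{1/2}\log^2(1/\delta)\eps^{-1}\big).
\end{equation}
Beretta and Musco \cite[Theorem 1.3]{BM} recently showed, for all $d$ and for sub-Gaussian factors, that it suffices to take
\begin{equation}\label{eq:bm}
 \ell\ge2^{O(d)}k\eps^{-2}\log^{d+1}\big(k/(\eps\delta)\big).
\end{equation}

\paragraph{The sharp threshold.}
Our first goal is to locate the point at which \eqref{eq:ose} sets in. Theorem~\ref{thm:main} gives a formula for a number $\ell_*$ such that $(1+o(1))\ell_*$ columns suffice, while $(1-o(1))\ell_*$ columns do not suffice if $n_d\ge k$. For fixed $d$ and $\log(1/\delta)=o(k)$, it reads
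\begin{equation}\label{eq:intro}
 \ell_*\sim\begin{cases}4\mu k/\eps^2,&\eps M\le2\mu,\\ kM^2/(\eps M-\mu),&\eps M\ge2\mu,\end{cases}
 \qquad \mu=3^{d-1},\quad M\sim\Big(\frac{2\log(k/\delta)}{d-1}\Big)^{d-1},
\end{equation}
uniformly in $\eps\in(0,1)$. Throughout, $\sim$ means that the ratio tends to $1$. In the first phase, the distortion is caused by the bulk of the spectrum, and each additional factor multiplies the threshold by exactly $3$. In the second phase, it is caused by an outlying eigenvalue that stems from one long column.

\paragraph{Explicit bounds.}
Our second goal is to give bounds that can be evaluated for given sizes. In particular, Theorem~\ref{thm:smin} shows for all $d,k,\ell,U$ that, with probability at least $1-\delta$,
\[
 \sigma_{\min}(\Omega^\top U)\ge1-\sqrt{3^{d-1}/\ell}\,\big(\sqrt k+4k^{1/6}+\sqrt{3\log(1/\delta)}\big).
\]
The coefficient of $\sqrt k$ cannot be reduced.

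\paragraph{Related work.}
Ahle et al.~\cite{Ahle} analyzed \eqref{eq:omega} for a single vector. A net argument turns such results into OSE bounds that grow like $k^d$; see \cite{SVB}. Cama\~no et al.~\cite{CEMT} showed that $O_d(k)$ columns suffice to bound $\sigma_{\min}(\Omega^\top U)$ from below by a constant. The best two-sided bound with nearly linear dependence on $k$ that we know from the literature is \eqref{eq:bm}. It is based on the matrix Chernoff inequality, which loses logarithmic factors.

We use the barrier method of Batson, Spielman and Srivastava \cite{BSS}, in the randomized form of Srivastava and Vershynin \cite{SV}. From Chafa\"i and Tikhomirov \cite{CT} we take the idea of additional regularity shifts, with which they obtained the Marchenko--Pastur edges. The preprint \cite{SG} controls both the trace and the Frobenius norm of the resolvent, as we do, to obtain sharp tail bounds for sub-Gaussian matrices. These sharp results rely on the concentration of quadratic forms of high rank, which fails for Khatri--Rao columns. We replace it with a sharp inequality for products of two quadratic forms (Lemma~\ref{lem:mixed}) and a tail bound for the barrier shift that has the exact exponent. The transition in \eqref{eq:intro} is of the type found by Baik, Ben Arous and P\'ech\'e \cite{BBP}, and our lower bound uses the standard argument for rank-one perturbations \cite{BGN}.

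\paragraph{Structure of the paper.}
Section~\ref{sec:nonasym} contains the non-asymptotic bounds. In Section~\ref{sec:sharp} we establish the sharp threshold, and Section~\ref{sec:contour} treats the application to eigensolvers. Three auxiliary lemmas are proved in the Appendix.

\section{Non-asymptotic bounds for random Khatri--Rao products}\label{sec:nonasym}

Let $\Omega$ be as in \eqref{eq:omega}, let $\mu=3^{d-1}$, and fix $U\in\R^{n\times k}$ with orthonormal columns. With $\omega_i$ denoting the $i$th column of $\Omega_1\odot\cdots\odot\Omega_d$, we set
\[
 x_i=U^\top\omega_i,\qquad S=\sum_{i=1}^\ell x_ix_i^\top,\qquad\text{so that}\qquad(\Omega^\top U)^\top(\Omega^\top U)=S/\ell.
\]
The $x_i$ are independent copies of a vector $x\in\R^k$ with $\E xx^\top=I$.

\subsection{Moments of quadratic forms}

The following two lemmas, proved in the Appendix, are all we need to know about $x$. They show that a quadratic form of high effective rank fluctuates at most like a product of $d-1$ squared Gaussians, rather than $d$.

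\begin{lemma}\label{lem:moments}
Let $B\succeq0$. For every integer $p\ge1$ and every real $t\ge1$,
\begin{gather}
 \E(x^\top Bx)^p\le((2p-1)!!)^{d-1}\prod_{i=0}^{p-1}(\tr B+2i\|B\|_2)\le((2p-1)!!)^d(\tr B)^p,\label{eq:moments}\\
 \PP{x^\top Bx>t^{d-1}\big(\tr B+\tfrac{t-1}2\|B\|_2\big)}\le e^{-(d-1)(t-1)/2}.\label{eq:tail}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:mixed}
For $B,K\succeq0$, we have $\E[(x^\top Kx)(x^\top Bx)]\le3^{d-1}\tr K\,(\tr B+2\|B\|_F)$.
\end{lemma}

The case $p=2$ of the last bound in \eqref{eq:moments} is familiar from trace estimation \cite{MA}. The point of Lemma~\ref{lem:mixed} is that only one of the two matrices needs a small Frobenius norm. Using \eqref{eq:moments} and the Cauchy--Schwarz inequality instead would lose a factor $\sqrt3$.

\subsection{Barrier estimates}

We begin with a deterministic lemma on rank-one updates, which is a variant of the shift lemmas in \cite{BSS,SV}.

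\begin{lemma}\label{lem:shift}
Let $H\succ0$, $R=H^{-1}$, $r\ge\|R\|_2$ and $x\in\R^k$. Set $a=x^\top Rx$ and $b=x^\top R^2x/\tr R^2$.
\begin{enumerate}
\item[(i)] For $\Delta^-=b/(1+a+2rb)$, the matrix $H-\Delta^-I+xx^\top$ is positive definite and the trace of its inverse is at most $\tr R$.
\item[(ii)] Let $\Delta^+$ be the smallest $s\ge0$ for which $H+sI-xx^\top$ is positive definite and the trace of its inverse is at most $\tr R$. Then $\Delta^+\le\|x\|_2^2$ and $\Delta^+(1-a-rb)\le b$.
\item[(iii)] For each $s>0$ there is $B_s\succeq0$, depending only on $H$ and $s$, such that $\tr B_s\le\tr R+1/s$, $\|B_s\|_2\le2/s$, and $x^\top B_sx\le1$ implies $\Delta^+\le s$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $x\ne0$. Write $R_s=(H+sI)^{-1}$. These matrices commute, and $R-R_s=sRR_s$.

For (i), let $s=\Delta^-$. Since $sr<1/2$, we have $H-sI\succ0$ and $R\preceq R_{-s}\preceq R/(1-sr)$. Subtracting $sI$ thus raises the trace of the inverse by at most $s\tr R^2/(1-sr)$. By the Sherman--Morrison formula, adding $xx^\top$ then lowers it by
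\[
 \frac{x^\top R_{-s}^2x}{1+x^\top R_{-s}x}\ge\frac{b(1-sr)}{1+a}\tr R^2.
\]
The claim follows from $s(1+a)=b(1-2sr)\le b(1-sr)^2$.

For (iii), let $B_s=R_s+R_s^2/(s\tr(RR_s))$. The second summand has trace at most $1/s$ and $\|R_s\|_2\le1/s$, which gives both bounds. If $x^\top B_sx\le1$, then $x^\top R_sx<1$. Hence $H+sI-xx^\top\succ0$, and its inverse has trace
\[
 \tr R_s+\frac{x^\top R_s^2x}{1-x^\top R_sx}\le\tr R_s+s\tr(RR_s)=\tr R.
\]

In (ii), the shift $s=\|x\|_2^2$ is admissible because $\|x\|_2^2I\succeq xx^\top$. A smallest admissible shift exists by continuity. From $R/(1+sr)\preceq R_s\preceq R$ we get $x^\top B_sx\le a+rb+b/s$. If $a+rb<1$, we apply (iii) with $s=b/(1-a-rb)$. Otherwise, the last inequality of (ii) is trivial.
\end{proof}

Given $T,\eta>0$, we let $r=\eta/T$ and construct two sequences of positive definite matrices, one for each sign. Both start from $H_0^\pm=kTI$. In step $i$, let $h_i^\pm\ge0$ be the smallest number for which
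\[
 \hat H_i^\pm=H_{i-1}^\pm+h_i^\pm I\qquad\text{satisfies}\qquad\|(\hat H_i^\pm)^{-1}\|_F\le r.
\]
Then let $\Delta_i^\pm$ be the shift from Lemma~\ref{lem:shift} for $\hat H_i^\pm$, $r$ and $x_i$, and set $H_i^\pm=\hat H_i^\pm\pm(\Delta_i^\pm I-x_ix_i^\top)$.

The trace of the inverse starts at $1/T$ and never increases. Because $\frac{\mathrm d}{\mathrm dh}\tr(H+hI)^{-1}=-\|(H+hI)^{-1}\|_F^2$, the shift $h_i^\pm$ lowers it by at least $r^2h_i^\pm$. Therefore $\sum_ih_i^\pm\le1/(Tr^2)=T/\eta^2$, and $H_\ell^\pm\succ0$ implies
\begin{equation}\label{eq:barrier}
 \sum_{i=1}^\ell\Delta_i^--(k+\eta^{-2})T\le\lambda_{\min}(S)\le\lambda_{\max}(S)\le\sum_{i=1}^\ell\Delta_i^++(k+\eta^{-2})T.
\end{equation}
Let $\E_i$ and $\mathbb P_i$ denote expectation and probability conditional on $x_1,\ldots,x_{i-1}$. These vectors determine $\hat H_i^\pm$. By Lemmas~\ref{lem:moments} and~\ref{lem:mixed}, the quantities $a,b$ in step $i$ of either sequence satisfy
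\begin{equation}\label{eq:ab}
 \E_ib=1,\qquad\E_ib^2\le3\mu,\qquad\E_i[b(a+2rb)]\le\mu(1/T+2r)+6\mu r=(1+8\eta)\mu/T.
\end{equation}

\subsection{Extreme singular values}

\begin{theorem}\label{thm:smin}
Let $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
 \sigma_{\min}(\Omega^\top U):=\min_{\|v\|_2=1}\|\Omega^\top Uv\|_2\ge1-\sqrt{\mu/\ell}\,\big(\sqrt k+4k^{1/6}+\sqrt{3\log(1/\delta)}\big).
\]
\end{theorem}
\begin{proof}
Let $T,\eta,\theta>0$ and $y=(1+8\eta)\mu/T+3\mu\theta$. We use $e^{-s}\le1-s/(1+s)$ for $s\ge0$, followed by the Cauchy--Schwarz inequality $\E_i[b/Z]\ge(\E_ib)^2/\E_i[bZ]$ and \eqref{eq:ab}:
\[
 \E_ie^{-\theta\Delta_i^-}\le1-\theta\,\E_i\frac b{1+a+2rb+\theta b}\le1-\frac\theta{1+y}\le e^{-\theta/(1+y)}.
\]
Iterating over $i$, Markov's inequality and \eqref{eq:barrier} show for every $L>0$ that
\begin{equation}\label{eq:lower}
 \lambda_{\min}(S)\ge\frac\ell{1+y}-(k+\eta^{-2})T-\frac L\theta\qquad\text{with probability at least }1-e^{-L}.
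\end{equation}
Now choose $L=\log(1/\delta)$ and $\eta=k^{-1/3}/2$. With $\kappa=1+4k^{-1/3}$, this gives $1+8\eta=\kappa$ and $k+\eta^{-2}=\kappa k$. Let $D=\sqrt\mu(\kappa\sqrt k+\sqrt{3L})$ and $w=\sqrt\ell-D$. There is nothing to prove if $w\le0$. Otherwise, take $T=w\sqrt{\mu/k}$ and $\theta=w^{-1}\sqrt{L/(3\mu)}$. Then $y=D/w$, and the bound in \eqref{eq:lower} equals $w\sqrt\ell-wD=w^2$.
\end{proof}

The largest singular value is sensitive to long columns. The next theorem allows us to set aside the $j$ longest ones. For $j=0$, its bound is deterministic.

\begin{theorem}\label{thm:two}
Let $\eta\in(0,1/8]$, $\delta\in(0,1)$ and $j\in\{0,\ldots,\ell\}$. Let $N_j$ be the sum of the $j$ largest values $\|x_i\|_2^2$ and let $k_\eta=k+\eta^{-2}+\eta^{-1}\log(4/\delta)$. Suppose that
\begin{equation}\label{eq:Tcond}
 T\ge(1+8\eta)\nu^{d-1},\qquad\text{where}\quad\nu=1+\frac2{d-1}\Big(\log\ell+\frac{\log(4/\delta)}{j+1}\Big).
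\end{equation}
Then, with probability at least $1-3\delta/4$,
\begin{equation}\label{eq:two}
 \|(\Omega^\top U)^\top(\Omega^\top U)-I\|_2\le\frac{k_\eta T+N_j}\ell+\frac{(1+11\eta)\mu}T+\frac{106^d}{\eta T^2}.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:lower} with $\theta=r=\eta/T$ and $1/(1+y)\ge1-y$, the quantity $1-\lambda_{\min}(S)/\ell$ obeys the stated bound except with probability $\delta/4$. We turn to $\lambda_{\max}(S)$.

Let $\gamma=8\eta/(1+8\eta)\ge4\eta$ and $\lambda=(d-1)/2$, and note that $\nu^{d-1}/T\le1-\gamma$. For $1\le t\le\nu$ and $s=t^d/\gamma$, the matrix $B_s$ of Lemma~\ref{lem:shift} satisfies
\[
 t^{d-1}\big(\tr B_s+\tfrac{t-1}2\|B_s\|_2\big)\le t^{d-1}/T+t^d/s\le1.
\]
It follows from \eqref{eq:tail} that
\begin{equation}\label{eq:shifttail}
 \mathbb P_i\{\Delta_i^+>t^d/\gamma\}\le e^{-\lambda(t-1)},\qquad1\le t\le\nu.
\end{equation}
Let $\bar\Delta_i=\min\{\Delta_i^+,\nu^d/\gamma\}$. By a union bound over sets of $j+1$ indices, the probability that $\bar\Delta_i\ne\Delta_i^+$ for more than $j$ indices is at most $(\ell e^{-\lambda(\nu-1)})^{j+1}=\delta/4$. Outside this event, $\Delta_i^+\le\|x_i\|_2^2$ gives
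\begin{equation}\label{eq:trunc}
 \sum_i\Delta_i^+\le\sum_i\bar\Delta_i+N_j.
\end{equation}

Next, we estimate $G=(e^{r\bar\Delta_i}-1)/r\le\bar\Delta_ie^{r\bar\Delta_i}$. Let $Y-1$ be exponentially distributed with rate $\lambda$. By \eqref{eq:shifttail}, the conditional law of $\bar\Delta_i$ is stochastically dominated by that of $\min\{Y,\nu\}^d/\gamma$. For $t\le\nu$ we also have $rt^d/\gamma\le t\eta(1-\gamma)/\gamma=t/8$. Thus
\begin{equation}\label{eq:G2}
 \gamma^2\,\E_iG^2\le\E\big[Y^{2d}e^{Y/4}\big]\le\frac{\lambda e^\lambda(2d)!}{(\lambda-1/4)^{2d+1}}\le4(64\sqrt e)^d\le4\cdot106^d,
\end{equation}
where we used $\lambda-1/4\ge\max\{\lambda/2,d/8\}$ and $(2d)!\le2d^{2d}$.

This crude estimate is only needed for a remainder term. The number $G/(1+rG)=(1-e^{-r\bar\Delta_i})/r$ lies in $[0,\Delta_i^+]$. Lemma~\ref{lem:shift}(ii) therefore gives $G(1-a-rb)\le b(1+rG)$. With $Q=a+2rb$, this reads $G\le b+QG$, and one iteration yields
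\[
 G\le b+bQ+Q^2G.
\]
Now $Q$ is a positive semidefinite quadratic form in $x_i$ with trace at most $(1+2\eta)/T\le5/(4T)$. By \eqref{eq:moments}, \eqref{eq:G2} and the Cauchy--Schwarz inequality,
\[
 \E_i[Q^2G]\le\frac{25\cdot105^{d/2}}{16T^2}\cdot\frac{2\cdot106^{d/2}}{4\eta}\le\frac{106^d}{\eta T^2}.
\]
Together with \eqref{eq:ab}, we obtain $\E_iG\le g:=1+(1+8\eta)\mu/T+106^d/(\eta T^2)$, and hence $\E_ie^{r\bar\Delta_i}\le e^{rg}$. By Markov's inequality, $\sum_i\bar\Delta_i\le\ell g+\log(4/\delta)/r$ except with probability $\delta/4$. Inserting this into \eqref{eq:trunc} and \eqref{eq:barrier} completes the proof.
\end{proof}

\begin{example}
Let $d=2$ and $\eps\le1$. Taking $j=0$, $\eta=1/8$ and $T=\eps\ell/(2k_\eta)$ shows that $\Omega$ has the $(\eps,\delta,k)$-OSE property if
\[
 \ell\ge\big(k+64+8\log(4/\delta)\big)\max\big\{900\,\eps^{-2},\ (4+8\log(4\ell/\delta))\,\eps^{-1}\big\}.
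\]
For comparison, the constant in \eqref{eq:bgkl} exceeds $10^{10}$.
\end{example}

\section{The sharp threshold for oblivious subspace embedding}\label{sec:sharp}

In this section, we optimize Theorem~\ref{thm:two} and show that the result is attained by a specific subspace.

\subsection{Definition of the threshold}

Let $k\ge1$, $\eps\in(0,1)$ and $\delta\in(0,1/2]$. The function $J(t)=\frac12\big(dt-k\log(1+t/k)\big)$ satisfies $J(0)=0$ and $\frac{d-1}2\le J'(t)\le\frac d2$ for $t\ge0$. We define $\tau>0$ by $J(\tau)=\log(k/\delta)$, so that
\begin{equation}\label{eq:tau}
 \tfrac2d\log(k/\delta)\le\tau\le\tfrac2{d-1}\log(k/\delta).
\end{equation}
With $M=\tau^{d-1}$, the threshold is
\begin{equation}\label{eq:lstar}
 \ell_*=(k+\tau)F,\qquad F=\begin{cases}4\mu/\eps^2,&\eps M\le2\mu,\\ M^2/(\eps M-\mu),&\eps M\ge2\mu.\end{cases}
\end{equation}
We also write $\Lambda=(k+\tau)M$ and $T_*=\max\{M,2\mu/\eps\}$. A direct calculation shows that
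\begin{equation}\label{eq:F}
 \eps=\min_{T\ge M}\Big(\frac TF+\frac\mu T\Big)=\frac{T_*}F+\frac\mu{T_*},\qquad\frac{T_*}\eps\le F\le\frac{2T_*}\eps\le T_*^2.
\end{equation}

We keep $d$ fixed and consider sequences of parameters of the following two types. The stated consequences follow from the definition of $\tau$, and $\tau\to\infty$ holds for both types.
\begin{enumerate}
\item[(I)] $k/\log(1/\delta)\to\infty$. Then $\tau=o(k)$ and $\tau\sim\frac2{d-1}\log(k/\delta)$.
\item[(II)] $k=O(\log(1/\delta))$ and $\eps M\to\infty$. Then $k=O(\tau)$ and $\eps\ell_*\sim\Lambda$.
\end{enumerate}

\subsection{A subspace of rank-one vectors}

For $n_d\ge k$, let $U_0=e_1\otimes\cdots\otimes e_1\otimes[e_1,\ldots,e_k]$. For $U=U_0$, the vector $x$ is distributed as $\sqrt Wz$. Here $z\in\R^k$ is standard Gaussian and $W=\xi_1^2\cdots\xi_{d-1}^2$, with standard Gaussians $\xi_i$ that are independent of each other and of $z$. Note that $\E W=1$ and $\E W^2=\mu$. The next two lemmas describe the two sources of distortion. The first is a variant of a theorem of Bai and Yin \cite{BY}; a proof is given in the Appendix.

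\begin{lemma}\label{lem:sc}
Let $U=U_0$, $k\to\infty$ and $m/k\to\infty$. Then the empirical eigenvalue distribution of the matrix $(\mu km)^{-1/2}\sum_{i=1}^m(x_ix_i^\top-I)$ converges weakly in probability to the semicircle law on $[-2,2]$.
\end{lemma}

In particular, if $k\to\infty$ and $\ell/k\to\infty$, then $\sigma_{\min}(\Omega^\top U_0)\le1-(1-o(1))\sqrt{\mu k/\ell}$ with probability tending to $1$. The leading constant in Theorem~\ref{thm:smin} is therefore optimal.

\begin{lemma}\label{lem:long}
Let $U=U_0$ and fix $\beta\in(0,1)$. Along any sequence of type (I) or (II), we eventually have $\PP{\max_{i\le k}\|x_i\|_2^2\ge\beta\Lambda}\ge3\delta/2$.
\end{lemma}
\begin{proof}
Let $q=\beta^{1/d}$. If $\xi_i^2\ge q\tau$ for all $i$ and $\|z\|_2^2\ge q(k+\tau)$, then $\|x\|_2^2\ge\beta\Lambda$. We have $\PP{\xi_i^2\ge q\tau}=e^{-q\tau/2-o(\tau)}$, and we claim that
\[
 \PP{\|z\|_2^2\ge q(k+\tau)}\ge(1+q\tau/k)^{k/2}e^{-q\tau/2-o(\tau)}.
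\]
For type (I), this holds because the left-hand side tends to $1$ and $(1+q\tau/k)^{k/2}\le e^{q\tau/2}$. For type (II), Stirling's formula bounds the $\chi_k^2$ density at $s$ from below by $cs^{-1}(s/k)^{k/2}e^{-(s-k)/2}$, with an absolute constant $c>0$. We integrate over $[k+q\tau,k+q\tau+1]$ and use $k=O(\tau)$.

Since $J'\ge1/2$, it follows that eventually
\[
 \PP{\|x\|_2^2\ge\beta\Lambda}\ge e^{-J(q\tau)-o(\tau)}\ge\frac\delta k\,e^{(1-q)\tau/2-o(\tau)}\ge\frac{4\delta}k.
\]
By independence, the probability in the lemma is at least $1-e^{-4\delta}$, which is at least $3\delta/2$ for $\delta\le1/2$.
\end{proof}

\subsection{Subspace embedding property at the threshold}

We can now prove our main result.

\begin{theorem}\label{thm:main}
For every $d\ge2$ and $\alpha\in(0,1)$ there are constants $C_0=C_0(d)$ and $C=C(d,\alpha)$ with the following properties. Let $k\ge1$, $\eps\in(0,1)$, $\delta\in(0,1/2]$, and let $\Omega$ and $\ell_*$ be given by \eqref{eq:omega} and \eqref{eq:lstar}.
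\begin{enumerate}
\item[(a)] If $\ell\ge C_0\ell_*$, then $\Omega$ has the $(\eps,\delta,k)$-OSE property.
\end{enumerate}
Suppose in addition that $k\ge C\log(1/\delta)$ or $\eps M\ge C$.
\begin{enumerate}
\item[(b)] If $\ell\ge(1+\alpha)\ell_*$, then $\Omega$ has the $(\eps,\delta,k)$-OSE property.
\item[(c)] If $\ell\le(1-\alpha)\ell_*$ and $n_d\ge k$, then $\Omega$ does not have this property: the probability in \eqref{eq:ose} exceeds $\delta$ for $U=U_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:tau}, there is $C_1=C_1(d)$ such that $k_\eta\le C_1(k+\tau)$ for $\eta=1/8$.

\emph{Part (a).} We use Theorem~\ref{thm:two} with $\eta=1/8$, $j=0$ and $T=\eps\ell/(2k_\eta)$. By \eqref{eq:F}, we have $T\ge C'\max\{M,1/\eps\}$, where $C'=C_0/(2C_1)$ can be made as large as we wish. The first term in \eqref{eq:two} equals $\eps/2$, and the other two add up to at most $\eps/2$ for large $C'$. Moreover, $\tau\le\max\{1,M\}\le T$ gives $\ell=2k_\eta T/\eps\le4C_1kT^3$. Using \eqref{eq:tau}, we get
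\[
 \nu\le2\tau+O(\log T)\le2(T/C')^{1/(d-1)}+O(\log T),
\]
with implied constants that depend only on $d$. Hence \eqref{eq:Tcond} holds for large $C'$.

If (b) or (c) failed for every $C$, there would be a sequence of counterexamples with $\max\{k/\log(1/\delta),\eps M\}\to\infty$. It would have a subsequence of type (I) or (II). We show that such sequences of counterexamples do not exist.

\emph{Part (b), type (I).} We use Theorem~\ref{thm:two} with $\eta=\alpha/12$, $j=0$ and $T=\ell T_*/(k_\eta F)$. Because $k_\eta\sim k\sim k+\tau$, we have
\[
 T\ge(1+\alpha-o(1))T_*\to\infty.
\]
By \eqref{eq:F}, eventually $\ell\le k_\eta T_*T\le2kT^2$. Thus $\nu\le(1+o(1))\tau+O(\log T)$. Since $\tau^{d-1}\le T_*$, this implies $\nu^{d-1}\le(1+o(1))T/(1+\alpha)$, and \eqref{eq:Tcond} eventually holds because $8\eta<\alpha$. As also $11\eta<\alpha$, the right-hand side of \eqref{eq:two} eventually satisfies
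\[
 \frac{T_*}F+\frac{(1+11\eta)\mu+o(1)}T\le\frac{T_*}F+\frac\mu{T_*}=\eps.
\]

\emph{Part (b), type (II).} By (a), we may assume $\ell\le C_0\ell_*=O(\Lambda M)$, so that $\log\ell=O(\log\tau)$. We use Theorem~\ref{thm:two} with $\eta=1/8$ and $T=\alpha M/(4C_1)$, which gives $k_\eta T\le\alpha\Lambda/4$. Since $\nu\le2\tau/(j+1)+o(\tau)$, we can fix $j=j(d,\alpha)\ge1$ such that \eqref{eq:Tcond} eventually holds.

It remains to bound $N_j$. By \eqref{eq:moments},
\[
 \E\|x\|_2^{2p}\le m_p:=((2p-1)!!)^{d-1}\prod_{i=0}^{p-1}(k+2i).
\]
The numbers $c_p=m_p/p!$, with $c_0=1$, have increasing ratios $c_{p+1}/c_p=(2p+1)^{d-1}(k+2p)/(p+1)$. Hence $c_pc_{p'}\le c_{p+p'}$. Applying the multinomial theorem to each set of $j$ indices gives $\E N_j^p\le\ell^j(p+1)^jm_p$. We choose $p=\lfloor(\tau+1)/2\rfloor$, for which
\[
 \sum_{i=0}^{p-1}\log\frac{k+\tau}{k+2i}\ge\frac12\int_0^\tau\log\frac{k+\tau}{k+t}\,\mathrm dt-\frac12=\frac{\tau-k\log(1+\tau/k)-1}2.
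\]
Together with \eqref{eq:dfact} from the Appendix, this yields $m_p/\Lambda^p\le e^{d/2-J(\tau)}\le e^{d/2}\delta$. By Markov's inequality,
\[
 \PP{N_j>(1+\alpha/4)\Lambda}\le\ell^j(p+1)^j(1+\alpha/4)^{-p}e^{d/2}\delta=o(\delta).
\]
Except with probability $3\delta/4+o(\delta)$, the distortion is therefore at most
\[
 \frac{(1+\alpha/2)\Lambda}\ell+O(1/M)\le\Big(\frac{1+\alpha/2}{1+\alpha}+o(1)\Big)\eps,
\]
which is eventually less than $\eps$.

\emph{Part (c).} Let $U=U_0$. If $\ell<k$, then $S$ is singular and the distortion is at least $1$. We thus assume $\ell\ge k$. Let $S'=\sum_{i>k}x_ix_i^\top$, and let $v$ be the unit vector in the direction of the longest of $x_1,\ldots,x_k$. By rotational invariance, $v$ is uniform on the sphere, and $v$, $S'$ and $\max_{i\le k}\|x_i\|_2$ are independent. On the event of Lemma~\ref{lem:long}, we have $S\succeq S'+\beta\Lambda vv^\top$. It therefore suffices to find a fixed $\beta\in(0,1)$ such that, along a subsequence,
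\begin{equation}\label{eq:goal}
 \PP{\lambda_{\max}(S'+\beta\Lambda vv^\top)>(1+\eps)\ell}\to1.
\end{equation}
Indeed, the probability in \eqref{eq:ose} is then at least $(3/2-o(1))\delta$.

Set $\sigma=\sqrt{\mu(k+\tau)\ell}$ and $\vartheta=\Lambda/\sigma$. Substituting $T=t\sigma/(k+\tau)$ into \eqref{eq:F} and using $\ell\le(1-\alpha)(k+\tau)F$, we obtain
\begin{equation}\label{eq:t}
 \eps\ell/\sigma\le(1-\alpha)t+1/t\qquad\text{for all }t\ge\vartheta.
\end{equation}
We pass to a subsequence on which $\vartheta\to\vartheta_\infty\in[0,\infty]$.

Suppose that $\vartheta_\infty=\infty$. Then \eqref{eq:t} with $t=\vartheta$ gives $\eps\ell\le(1-\alpha+o(1))\Lambda$. Given $v$, the variable $v^\top S'v$ has mean $\ell-k=\ell-o(\Lambda)$ and variance at most $3\mu\ell\le3\sigma^2=o(\Lambda^2)$. By Chebyshev's inequality, the Rayleigh quotient at $v$ proves \eqref{eq:goal} for $\beta=1-\alpha/2$.

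Suppose now that $\vartheta_\infty<\infty$. The sequence is then of type (I), since type (II) would give $\vartheta^2\ge M^2/(\mu F)=\eps M/\mu-1\to\infty$. Moreover, $\ell/k\ge M^2/(\mu\vartheta^2)\to\infty$. Hence $\sigma\sim\sqrt{\mu k(\ell-k)}$ and $k=o(\sigma)$. By Lemma~\ref{lem:sc}, the eigenvalue distribution of $B=(S'-\ell I)/\sigma$ converges to the semicircle law. If $\vartheta_\infty\le1$, then \eqref{eq:t} with $t=\max\{1,\vartheta\}$ gives $\eps\ell/\sigma\le2-\alpha+o(1)$. As $\PP{\lambda_{\max}(B)>2-\alpha/2}\to1$, we obtain \eqref{eq:goal} for any $\beta$.

In the remaining case $1<\vartheta_\infty<\infty$, choose $t_1\in(1,\vartheta_\infty)$ so close to $\vartheta_\infty$ that
\[
 y:=t_1+1/t_1>(1-\alpha)\vartheta_\infty+1/\vartheta_\infty\ge\limsup\eps\ell/\sigma,
\]
and choose $\beta\in(t_1/\vartheta_\infty,1)$. The function $f(s)=1/\max\{y-s,y-2\}$ is bounded and continuous. Its integral against the semicircle law is $(y-\sqrt{y^2-4})/2=1/t_1$. Given $B$, the variable $v^\top f(B)v$ has mean $k^{-1}\tr f(B)$ and variance $O(1/k)$. Consequently, $\beta\vartheta\,v^\top f(B)v>1$ with probability tending to $1$. On this event, $\lambda_{\max}(B+\beta\vartheta vv^\top)\ge y$. Otherwise we would have $yI-B\succ\beta\vartheta vv^\top$, and thus $\beta\vartheta\,v^\top f(B)v\le\beta\vartheta\,v^\top(yI-B)^{-1}v<1$. This proves \eqref{eq:goal}.
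\end{proof}

By \eqref{eq:tau} and \eqref{eq:F}, the order of $\ell_*$ for fixed $d$ is
\[
 \big(k+\log(1/\delta)\big)\big(\eps^{-2}+\eps^{-1}\log^{d-1}(k/\delta)\big).
\]
Part (a) thus already improves on \eqref{eq:bgkl} and, for Gaussian factors, on \eqref{eq:bm}. Parts (b) and (c) fix the leading constant. They give \eqref{eq:intro} when $\log(1/\delta)=o(k)$. For fixed $\eps$, they apply whenever $k/\delta\to\infty$. For instance, the threshold for a single vector and $\delta\to0$ is $\ell_*\sim\eps^{-1}(\frac2d\log(1/\delta))^d$.

In the experiments of \cite[Example 6]{BGKL}, subspaces of the form $u\otimes V$ required more samples than random subspaces. By rotational invariance they behave like $U_0$. In the range of parts (b) and (c), no subspace is asymptotically harder.

\begin{remark}
Section~\ref{sec:nonasym} and parts (a), (b) hold without change if the columns of the $\Omega_i$ are independent Rademacher vectors, or are independent and uniform on the spheres of radius $\sqrt{n_i}$. Indeed, the proof of Lemma~\ref{lem:moments} only uses $\E\langle g,u\rangle^{2p}\le(2p-1)!!\,\|u\|_2^{2p}$ for such a column $g$. For Lemma~\ref{lem:mixed}, we replace the factors by Gaussian ones, one at a time. For $B,K\succeq0$, the value of $\E[(g^\top Kg)(g^\top Bg)]$ is the Gaussian value minus $2\sum_sK_{ss}B_{ss}$ in the first case, and the Gaussian value times $n_i/(n_i+2)$ in the second. No replacement therefore decreases the expectation.
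\end{remark}

\section{Application to contour integral eigensolvers}\label{sec:contour}

Consider a symmetric pencil $(A,B)$ with $B\succ0$, eigenvalues $\lambda_j$ and $B$-orthonormal eigenvectors $u_j$. A contour integral method computes $Z=\rho(B^{-1}A)B^{-1/2}\Omega$ for a rational filter $\rho$. Order the eigenvalues by decreasing $|\rho(\lambda_j)|$, assume $|\rho(\lambda_k)|>|\rho(\lambda_{k+1})|$, and let $U=B^{1/2}[u_1,\ldots,u_k]$. If $\Omega^\top U$ has rank $k$, then \cite[Theorem 7]{BGKL} gives
\begin{equation}\label{eq:angle}
 \tan\angle_B(u_j,\spann(Z))\le\frac{|\rho(\lambda_{k+1})|}{|\rho(\lambda_j)|}\cdot\frac{\|\Omega\|_2}{\sigma_{\min}(\Omega^\top U)},\qquad1\le j\le k,
\end{equation}
where angles refer to the inner product induced by $B$.

\begin{corollary}
Let $d=2$, $\ell\ge12(\sqrt k+4k^{1/6}+\sqrt{18})^2$ and $\sqrt\ell+5\le\min\{\sqrt{n_1},\sqrt{n_2}\}$. With probability greater than $0.997$,
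\[
 \tan\angle_B(u_j,\spann(Z))\le8\sqrt{n/\ell}\;|\rho(\lambda_{k+1})|/|\rho(\lambda_j)|\qquad\text{for all }1\le j\le k.
\]
\end{corollary}
\begin{proof}
We argue as in \cite[Corollary 8]{BGKL}, using Theorem~\ref{thm:smin} to get $\sigma_{\min}(\Omega^\top U)\ge1/2$ except with probability $e^{-6}$. The standard bound $\mathbb P\{\|\Omega_i\|_2>\sqrt{n_i}+\sqrt\ell+t\}\le e^{-t^2/2}$ gives $\|\Omega_i\|_2\le2\sqrt{n_i}$ for $i=1,2$ except with probability $2e^{-25/2}$. Since $\Omega_1\odot\Omega_2$ is a submatrix of $\Omega_1\otimes\Omega_2$, we then have $\|\Omega\|_2\le4\sqrt{n/\ell}$. The claim follows from \eqref{eq:angle} and $e^{-6}+2e^{-25/2}<0.003$.
\end{proof}

For $k=100$, the lower bound on $\ell$ is below $6300$. The corresponding requirement in \cite[Corollary 8]{BGKL} exceeds $8\cdot10^{13}$.

\section{Conclusions}

We have determined the embedding dimension of Gaussian Khatri--Rao products of fixed order up to a factor $1+o(1)$, including the transition between a bulk phase and an outlier phase. The leading constant remains open when both $k=O(\log(1/\delta))$ and $\eps=O(\log^{1-d}(1/\delta))$; there we only prove the upper bound $C_0\ell_*$. Our lower bound needs one factor with at least $k$ rows, and fewer columns may suffice when all factors are smaller.

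\section{Appendix}

This section contains the proofs of Lemmas~\ref{lem:moments}, \ref{lem:mixed} and~\ref{lem:sc}. Replacing $B$ by $UBU^\top$ preserves its nonzero eigenvalues. For the first two lemmas we may thus take $x=\omega$, where $\omega$ is a Kronecker product of $d\ge1$ independent standard Gaussian vectors. For $d\ge2$, we write $\omega=g\otimes\omega'$ with $g\in\R^{n_1}$.

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Following \cite[Lemma 19]{Ahle}, we first show by induction on $d$ that
\begin{equation}\label{eq:linear}
 \E\langle\omega,u\rangle^{2p}\le((2p-1)!!)^d\|u\|_2^{2p}.
\end{equation}
For $d=1$ this is an equality. For $u=\sum_ie_i\otimes u_i$, integrating over $g$ and using the triangle inequality in $L^p$ gives
\[
 \E\langle\omega,u\rangle^{2p}\le(2p-1)!!\;\E\Big(\sum_i\langle\omega',u_i\rangle^2\Big)^p\le(2p-1)!!\,\Big(\sum_i\big(\E\langle\omega',u_i\rangle^{2p}\big)^{1/p}\Big)^p,
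\]
and the induction hypothesis yields \eqref{eq:linear}.

Let $z$ be an independent standard Gaussian vector and $q=z^\top Bz$. Applying \eqref{eq:linear} conditionally on $z$, we find
\[
 (2p-1)!!\;\E(\omega^\top B\omega)^p=\E\langle\omega,B^{1/2}z\rangle^{2p}\le((2p-1)!!)^d\,\E q^p.
\]
We have $\E q=\tr B$, and for $i\ge1$ Gaussian integration by parts gives
\[
 \E q^{i+1}=\tr B\;\E q^i+2i\,\E[q^{i-1}z^\top B^2z]\le(\tr B+2i\|B\|_2)\,\E q^i.
\]
Together with $\|B\|_2\le\tr B$, this proves \eqref{eq:moments}.

For the tail bound, we need
\begin{equation}\label{eq:dfact}
 (2p-1)!!\;t^{-p}\le e^{-(t-1)/2}\qquad\text{for }t\ge1,\quad p=\lfloor(t+1)/2\rfloor.
\end{equation}
To see this, let $\psi(s)=\lfloor(s+1)/2\rfloor-s/2$. Then
\[
 \sum_{i=1}^p\log\frac t{2i-1}=\int_1^t\Big\lfloor\frac{s+1}2\Big\rfloor\frac{\mathrm ds}s=\frac{t-1}2+\int_1^t\frac{\psi(s)}s\,\mathrm ds.
\]
On each interval $[2i-1,2i+1)$, the function $\psi$ decreases linearly from $1/2$ to $-1/2$. Hence $\int_1^s\psi\ge0$ for all $s\ge1$, and integration by parts shows that the last integral is nonnegative. This gives \eqref{eq:dfact}. By the AM--GM inequality, the product in \eqref{eq:moments} is at most $(\tr B+(p-1)\|B\|_2)^p$. As $p-1\le(t-1)/2$, Markov's inequality and \eqref{eq:dfact} imply \eqref{eq:tail}.
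\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mixed}]
We use induction on $d$. For $d=1$, the expectation equals $\tr K\tr B+2\tr(KB)$, and $\tr(KB)\le\tr K\,\|B\|_F$. For $d\ge2$, partition $B$ into blocks $B_{ij}$, $1\le i,j\le n_1$. Let $B(g)=(g\otimes I)^\top B(g\otimes I)=\sum_{i,j}g_ig_jB_{ij}\succeq0$, and define $K(g)$ in the same way. Conditioning on $g$ and using the induction hypothesis, the expectation is at most
\[
 3^{d-2}\,\E\big[\tr K(g)\,(\tr B(g)+2\|B(g)\|_F)\big].
\]
The positive semidefinite quadratic form $\tr K(g)$ can be written as $\sum_i\kappa_i\langle g,v_i\rangle^2$ with unit vectors $v_i$, $\kappa_i\ge0$ and $\sum_i\kappa_i=\tr K$. An orthogonal change of basis in $\R^{n_1}$ preserves $\tr B$, $\|B\|_F$ and the law of $g$. It is therefore enough to show that
\begin{equation}\label{eq:step}
 \E\big[g_1^2(\tr B(g)+2\|B(g)\|_F)\big]\le3(\tr B+2\|B\|_F).
\end{equation}
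We split $B(g)=P+D$, where
\[
 P=g_1^2B_{11}+g_1\sum_{j\ge2}g_j(B_{1j}+B_{j1}),\qquad D=\sum_{i,j\ge2}g_ig_jB_{ij}\succeq0.
\]
With $t_1=\tr B_{11}$ and $t_2=\tr B-t_1$, we have $\E[g_1^2\tr B(g)]=3t_1+t_2$. Since $D$ is positive semidefinite and independent of $g_1$, we also have $\E[g_1^2\|D\|_F]\le\E\tr D=t_2$. Finally,
\[
 \E\|P\|_F^2=3\|B_{11}\|_F^2+\sum_{j\ge2}\|B_{1j}+B_{j1}\|_F^2\le3\|B\|_F^2,
\]
so that $\E[g_1^2\|P\|_F]\le3\|B\|_F$ by the Cauchy--Schwarz inequality. The left-hand side of \eqref{eq:step} is thus at most $3t_1+t_2+2t_2+6\|B\|_F$, which equals the right-hand side.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sc}]
We apply Lindeberg's replacement method to the Stieltjes transform, as in \cite{Chatterjee}. Fix $\zeta\in\mathbb C\setminus\R$, and let $\varphi(B)=k^{-1}\tr(B-\zeta I)^{-1}$ for symmetric $B$. Set
\[
 X_i=\frac{x_ix_i^\top-I}{\sqrt{\mu km}},\qquad\tilde X_i=\frac{\sqrt\mu\,G_i+\sqrt{\mu-1}\,\gamma_iI}{\sqrt{\mu km}}.
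\]
Here the $\gamma_i$ are standard Gaussians and the $G_i$ are GOE matrices with off-diagonal variance $1$ and diagonal variance $2$, all independent of each other and of the $x_i$. Both $X_i$ and $\tilde X_i$ are centered. They also have the same covariance: for symmetric $K$, the variances of $\tr(KX_i)$ and $\tr(K\tilde X_i)$ both equal
\[
 \big(2\mu\|K\|_F^2+(\mu-1)(\tr K)^2\big)/(\mu km).
\]
By the resolvent identity, $\varphi(B+X)$ differs from its second-order Taylor polynomial in $X$ by at most $k^{-1}|\operatorname{Im}\zeta|^{-4}\|X\|_F^3$. Both $\E\|X_i\|_F^3$ and $\E\|\tilde X_i\|_F^3$ are $O((k/m)^{3/2})$. Replacing the summands one at a time thus gives
\[
 \Big|\E\varphi\Big(\sum_iX_i\Big)-\E\varphi\Big(\sum_i\tilde X_i\Big)\Big|=O\big(\sqrt{k/m}\big)\to0.
\]
The matrix $\sum_i\tilde X_i$ is distributed as $k^{-1/2}(G_1+\sqrt{1-1/\mu}\,\gamma_1I)$. By Wigner's theorem, the second expectation converges to the Stieltjes transform of the semicircle law at $\zeta$.

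Replacing $x_i$ by an independent copy $x_i'$ changes $\varphi(\sum_iX_i)$ by at most
\[
 k^{-1}|\operatorname{Im}\zeta|^{-2}\big(\|x_i\|_2^2+\|x_i'\|_2^2\big)/\sqrt{\mu km}.
\]
By the Efron--Stein inequality, the variance of $\varphi(\sum_iX_i)$ is $O(1/k)$. The Stieltjes transforms therefore converge in probability for every $\zeta$, which implies the claim.
\end{proof}

\end{document}
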